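# A SHORT PROOF FOR FULLY DYNAMIC HIERARCHICAL CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dasgupta cost measures how well a hierarchy fits a similarity graph. A recent paper shows that a local-repair algorithm, DynamicHC, keeps this cost within a factor $\frac{15}{2}\Gamma$ of optimal under vertex insertions and deletions, where $\Gamma$ is any fixed number above the ratio of a balanced-cut oracle. That proof transfers cuts between two balance parameters and then charges the optimum level by level. We give a self-contained proof that needs neither step. A single cluster of the current optimal tree cuts the *original* vertex set of a node in a balanced way, so the lower bound stored at the node applies directly. The resulting charges to each edge are bounded by a geometric series. The proof covers the same algorithm with the same balance, update-time and query guarantees. It improves the factor to $\frac{85}{12}\Gamma$ and does not require the dynamic lowest-common-ancestor structure assumed in the original theorem.

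## 1 INTRODUCTION

A hierarchical clustering splits a dataset recursively until only single points remain. The objective of Dasgupta (2016) favors hierarchies that separate similar points only inside small clusters. When points arrive and depart, one wants to keep this objective low while recomputing as little as possible. Anonymous (2027), which we call the source paper, introduced the algorithm DynamicHC for this purpose. Its main result, Theorem 3.5 there, bounds the approximation ratio and the running time. We know of no other proof of that theorem, and our aim is to give a simpler one.

The background is the static analysis of recursive cuts. Dasgupta (2016, Lemma 11 of the arXiv version) extracts a balanced cut from an optimal tree by descending into the larger child. Cohen-Addad et al. (2019) combine such a cut with an inductive charge to edges, and show that recursive sparsest cut loses only a constant factor beyond its oracle. Charikar & Chatziafratis (2017) reach this conclusion by writing the optimum as a sum over size levels and giving each split its own interval of levels. They also treat balanced cuts, for which Assadi et al. (2022) give an explicit constant. The level method remains in use for more general objectives (Tsukuba & Ando, 2026; Szyfelbein & Dereniowski, 2026).

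In the dynamic setting, each split was computed on a graph that has since changed. The source paper reduces this situation to the static one. It first shows that every $1/3$-balanced cut of a current cluster projects to a $1/4$-balanced cut of the cluster's original vertex set. It then builds a $1/3$-balanced cut by packing maximal clusters of the optimum, and applies the level method. Substituting another static analysis would still leave the projection step to be done.

### 1.1 Our Contributions

We compare the current optimum directly with the graph on which a split was computed. This removes the reduction to the static case.

- **Approximation.** Lemmas 3.3 and 3.4 prove the factor $\frac{85}{12}\Gamma<\frac{15}{2}\Gamma$ from one descent in the optimal tree and one geometric series. They use no $1/3$-balanced cuts, projection, packing, levels or disjoint intervals.
- **Running time.** Each vertex stores its root-to-leaf path in $O(1)$ words. This replaces the dynamic lowest-common-ancestor (LCA) structure and its registration procedures, and one routine processes the edges of both insertions and deletions.
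- **Amortization.** The source paper's conditional amortized bound also has a short proof: every rebuilt node has received a number of updates proportional to its size.

The algorithm, its node records and its edge buckets belong to the source paper, and Lemma 3.2 is its invariant in the form that we need. The descent is Dasgupta's. Charging a split to edges that the optimum separates in large clusters is the idea of Charikar & Chatziafratis. Summing over geometrically decreasing cluster sizes is a standard device, used for a different benchmark by Sun (2026). Bitwise LCA computation (Harel & Tarjan, 1984) and the amortization of partial rebuilding (Overmars, 1983) are classical. Our contribution is to run the descent on the original vertex set and to sum the charges edge by edge.

## 2 PRELIMINARIES

Let $G_t$ be the graph after update $t$, with $n_t$ vertices and positive edge weights $w$. We write $G$ for the current graph, $G[S]$ for an induced subgraph, and $w(F)$ for the total weight of an edge set $F$. Update $t$ inserts or deletes one vertex together with its *star* of $d_t$ incident edges, and changes nothing else. A reinserted label counts as a new vertex. For $Q$ updates, put $N=\max\{2,n_0,\dots,n_Q\}$ and $H_N=\lceil\log_{5/4}N\rceil+1$.

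A *hierarchy* is a rooted full binary tree whose leaves are the vertices. A node $x$ has leaf set $S_x$, of size $s_x$. If $x$ is internal, its children define the *split* $(L_x,R_x)$ of $S_x$, and $c_x$ is the weight of the edges crossing it. The Dasgupta cost is

$$\mathrm{cost}_G(T)=\sum_e w(e)\,s_{\mathrm{LCA}_T(e)}=\sum_{x\text{ internal}}s_xc_x,$$

and $\mathrm{OPT}(G)$ is its minimum over all hierarchies. The empty hierarchy has cost zero.

A cut is *$\beta$-balanced* if each side holds at least a $\beta$ fraction of the vertices. A hierarchy is $\beta$-balanced if all its splits are. In a $1/5$-balanced hierarchy, a child has at most $4/5$ of its parent's leaves. Hence the height is at most $H_N-1$, and the sibling of a leaf has at most four leaves.

On input $G[S]$ with $|S|\ge2$, the *oracle* returns a $1/4$-balanced cut whose weight is at most $\rho$ times the minimum over such cuts. Fix $\Gamma>\rho\ge1$. The procedure $\mathrm{Build}(S)$ constructs a hierarchy on $S$ by applying the oracle recursively.

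The graph sequence is *hereditarily $\kappa$-sparse* if each $G_t[S]$ has at most $\kappa|S|$ edges. Let $B_\kappa(s)$ be a nondecreasing bound on the time of Build, including reading its input, on any $G_t[S]$ with $|S|\le s$. Sparsity enters the main theorem only through this function.

As in the source paper, we work on a word RAM with unit-cost weight arithmetic, and the endpoints of a star are given as pointers to persistent vertex records. Words have $\Omega(\log N)$ bits. We use the standard fact that the most significant set bit of a word can be found in $O(1)$ time (Fredman & Willard, 1993). Remark 3.6 shows how to avoid it under the source paper's LCA hypothesis.

## 3 ANALYSIS OF FULLY DYNAMIC HIERARCHICAL CLUSTERING

We first restate the algorithm. When an internal node $x$ is created, let $B_x=S_x$ be its *base set* and $J_x=G[B_x]$ its *base graph*. These remain fixed and appear only in the analysis. The node stores the constants $b_x=|B_x|$ and $\lambda_x=c_x/\rho$, evaluated at that moment, and two counters $q_x=E_x=0$. Every new split is either returned by the oracle or is the only cut of two vertices. Therefore

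$$\text{every $1/4$-balanced cut of $J_x$ has weight at least $\lambda_x$.}\tag{1}$$

**Definition 3.1.** An internal node $x$ is *clean* if it meets the following three conditions, and *dirty* otherwise.

1. *Membership:* $16q_x\le b_x$.
2. *Balance:* $5\min\{|L_x|,|R_x|\}\ge s_x$.
3. *Ratio:* $c_x\le\Gamma\max\{0,\lambda_x-E_x\}$.

**Algorithm 1 (DynamicHC).** Start by running Build on $G_0$. Insert or delete a vertex $v$ as follows.

1. *Edit.* To insert $v$, choose a vertex $a$, adjacent to $v$ if possible, and replace the leaf $a$ by a new node with children $a$ and $v$. To delete $v$, remove its leaf and put its sibling in place of its parent. If $v$ is the only vertex, just create or remove its leaf.
2. *Count.* Call an internal node *touched* if it exists both before and after Step 1 and its leaf set gained or lost $v$. For each touched $x$, increase $q_x$ by one. On a deletion, also add to $E_x$ the weight of the deleted edges between $v$ and $S_x$.
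3. *Repair.* If some touched node is dirty, select the highest such node $x$. Replace its subtree, including $x$, by $\mathrm{Build}(S_x)$.

### 3.1 Stability of the Node Records

Step 1 adds $v$ to, or removes $v$ from, one side of each touched node. It leaves the other surviving splits unchanged. Step 3 preserves the leaf set of the replaced subtree, so it changes no split outside that subtree. Thus *the split, induced graph and counters of a node change only when the node is touched*.

**Lemma 3.2.** *After initialization and after every update, each internal node $x$ is clean and satisfies*

$$|S_x\,\triangle\,B_x|\le q_x,\qquad w(\text{edges of $J_x$ that are not in $G[S_x]$})\le E_x.\tag{2}$$

*Proof.* A new node satisfies (2) with both sides zero. It is clean because its counters vanish, its split is $1/4$-balanced, and $c_x=\rho\lambda_x\le\Gamma\lambda_x$.

A touch changes $S_x$ by one vertex and raises $q_x$ by one. It also adds to $E_x$ the weight of every edge that leaves $G[S_x]$. Hence (2) is preserved. Only touched nodes can become dirty, and they lie on one path from the root. Step 3 therefore replaces all dirty nodes by new ones. □

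### 3.2 From Clean Nodes to Global Cost

Let $T$ be the maintained hierarchy after initialization or an update, and let $T^\star$ be an optimal hierarchy of the current graph $G$. For an edge $e$, let $r_e$ be the number of leaves below its LCA in $T^\star$, so that $\mathrm{OPT}(G)=\sum_e w(e)r_e$. We charge each internal node $x$ of $T$ to the edge set

$$F_x=\Big\{e\text{ in }G[S_x]\;:\;s_x\le\tfrac{17}{12}\,r_e\Big\}.$$

**Lemma 3.3.** *Every internal node $x$ of $T$ satisfies $c_x\le\Gamma\,w(F_x)$.*

*Proof.* Write $B=B_x$ and $b=b_x\ge2$. By (2) and Condition 1, at least $15b/16$ vertices of $B$ are still present, and $s_x\le17b/16$.

Let $z$ be a lowest node of $T^\star$ with more than $3b/4$ vertices of $B$ below it. Such a node exists because the root qualifies, and it is internal because $3b/4>1$. Let $y$ be a child of $z$ holding at least half of these vertices, and let $A$ be the set of vertices of $B$ below $y$. Then

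$$3b/8<|A|\le3b/4,$$

so $(A,B\setminus A)$ is a $1/4$-balanced cut of $J_x$. By (1) and (2), the edges of this cut that remain in $G[S_x]$ weigh at least $\lambda_x-E_x$.

Each such edge $e$ has exactly one endpoint below $y$. Its LCA in $T^\star$ is therefore $z$ or an ancestor of $z$, which gives $r_e>3b/4\ge\frac{12}{17}s_x$. So $e\in F_x$. Hence $w(F_x)\ge\max\{0,\lambda_x-E_x\}$, and Condition 3 finishes the proof. □

**Lemma 3.4.** $\mathrm{cost}_G(T)\le\frac{85}{12}\,\Gamma\,\mathrm{OPT}(G)$.

*Proof.* Fix an edge $e$. The nodes $x$ with $e\in F_x$ contain both endpoints of $e$, so they lie on one path from the root of $T$. The highest of them has size at most $\frac{17}{12}r_e$. By Condition 2, each subsequent one has at most $4/5$ of the size of the previous one. Their sizes therefore sum to at most $5\cdot\frac{17}{12}r_e$. Lemma 3.3 now gives

$$\mathrm{cost}_G(T)=\sum_x s_xc_x\le\Gamma\sum_e w(e)\sum_{x:\,e\in F_x}s_x\le\frac{85}{12}\,\Gamma\sum_e w(e)\,r_e.\qquad\square$$

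The same two steps also shorten the static argument. Take $B=S_x$ and the threshold $2b/3$, so that the descent yields a $1/3$-balanced cut. If a $\beta$-balanced hierarchy has every split within a factor $\gamma$ of the best $1/3$-balanced cut of its cluster, the geometric series gives the ratio $3\gamma/(2\beta)$. This is the bound that the source paper obtains by the level method in its Lemma 3.4.

### 3.3 Implementing Updates and Rebuilds

We store the tree explicitly, with $s_x$, $c_x$ and the record at each internal node. Each edge belongs to three doubly linked lists: the incidence lists of its endpoints and the *bucket* of its LCA. It points to its three list cells, so it can be unlinked in $O(1)$ time. Each vertex record points to its leaf. A balanced search tree on labels locates the updated vertex in $O(\log N)$ time. We also store the total $\sum_x s_xc_x$ and correct it in $O(1)$ time whenever a term appears, disappears or changes.

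Finally, each vertex stores its *address*, the string of left and right turns from the root to its leaf. Step 1 adds at most one level to a $1/5$-balanced tree, so an address always has at most $H_N$ bits and fits in $O(1)$ words. The depth of the LCA of two leaves is the length of the longest common prefix of their addresses. Exclusive or and the most significant set bit give this length in $O(1)$ time.

**Lemma 3.5.** *Update $t$ takes $O(d_t+H_N)$ time, plus $O(B_\kappa(|S|))$ if it rebuilds a subtree with leaf set $S$.*

*Proof.* We may assume that $v$ is not the only vertex. Step 1 preserves the LCA of every pair not containing $v$, so only edges of the star enter or leave buckets. It changes addresses only for $v$ and the at most four leaves of its sibling's subtree. Choosing $a$, editing the tree and recomputing these addresses take $O(H_N)$ time.

We process the star while $v$ is in the tree, that is, just after Step 1 for an insertion and just before it for a deletion. Put the proper ancestors of $v$ in an array $x_0,\dots,x_h$, indexed by depth. For each edge of the star, the addresses identify its LCA $x_i$ in $O(1)$ time. Link or unlink the edge, and add its weight to an initially zero total $\Delta_i$.

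The parent $x_h$ is either new, with size $2$ and cut weight $\Delta_h$, or is removed with an empty bucket. The touched nodes are the $x_i$ with $i<h$. At $x_i$, the size changes by $\pm1$, the cut weight changes by $\pm\Delta_i$, and a deletion adds $\Delta_i+\dots+\Delta_h$ to $E_{x_i}$. One upward pass with a running sum updates all these fields and the counters $q_{x_i}$, and finds the highest dirty node. The time so far is $O(d_t+H_N)$.

Suppose that Step 3 selects $x$. An edge lies in $G[S_x]$ exactly when its LCA lies in the subtree of $x$. Traversing that subtree and its buckets therefore lists $G[S_x]$ in time linear in its size, which is $O(B_\kappa(s_x))$. Run Build, placing the edges of each cut in the bucket of the corresponding new node. Every other edge keeps its LCA and is not visited. One traversal of the new subtree, starting from the address of its root, resets the leaf pointers and addresses in $O(H_N+s_x)$ time. □

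**Remark 3.6.** The source paper assumes a structure that supports LCA queries, leaf insertion and deletion, edge subdivision, and suppression of a unary node, each in $O(1)$ time (Cole & Hariharan, 2005). Lemma 3.5 also holds with this structure, placed under a dummy root, instead of addresses. Step 1 uses two operations, and each edge of the star uses one query. As in that paper, a rebuild uses $O(s_x)$ operations: shrink the old subtree one leaf at a time, then grow the new one by splitting leaves. Its per-subtree cost totals change only on the path and in the new subtree, so they fit the same bound. Neither choice of bookkeeping affects the trees produced.

### 3.4 Approximation and Running Time

The next statement contains Theorem 3.5 of the source paper, with a smaller constant and without the LCA hypothesis.

**Theorem 3.7.** *Given a $\rho$-approximate $1/4$-balanced cut oracle and $\Gamma>\rho$, DynamicHC maintains after every update an explicit $1/5$-balanced hierarchy $T_t$ with*

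$$\mathrm{cost}_{G_t}(T_t)\le\frac{85}{12}\,\Gamma\,\mathrm{OPT}(G_t)\le\frac{15}{2}\,\Gamma\,\mathrm{OPT}(G_t).$$

*Each update rebuilds at most one subtree. If $Q$ updates rebuild subtrees with leaf sets $S^{(1)},\dots,S^{(R)}$, the total time is*

$$O\Big(B_\kappa(n_0)+\sum_{t=1}^Q(d_t+H_N)+\sum_{j=1}^R B_\kappa(|S^{(j)}|)\Big).\tag{3}$$

*Update $t$ takes $O(d_t+H_N)$ time apart from rebuilding, and $O(d_t+H_N+B_\kappa(N))$ time in the worst case. The exact cost and the root are returned in $O(1)$ time, and the whole hierarchy in $\Theta(1+n_t)$ time.*

*Proof.* By Lemma 3.2, every internal node meets Condition 2, so $T_t$ is $1/5$-balanced. Lemma 3.4 bounds its cost. Step 3 rebuilds at most once. The time bounds follow from Lemma 3.5, the initial call to Build, and the monotonicity of $B_\kappa$. The cost and the root are stored. A nonempty hierarchy has $2n_t-1$ nodes, which one traversal reports. □

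For completeness, we also recover the conditional amortized bound of the source paper (its Theorem 3.7 and Corollary D.6). Its *regularity condition* requires a constant $\mu>0$ with the following property: whenever Step 3 selects a node $x$ that meets Condition 1 and fails Condition 3, every $1/4$-balanced cut of $J_x$ has weight at least $\mu b_x$.

**Theorem 3.8.** *Assume hereditary $\kappa$-sparsity and the regularity condition. Let $\Gamma=(1+\varepsilon)\rho$ with $\varepsilon>0$, and let every star weigh at most $W_\star$. Suppose that the oracle takes $O(K(s+m)L(N))$ time on $s$ vertices and $m$ edges, where $K,L(N)\ge1$. For $Q\ge1$ and $\bar d=Q^{-1}\sum_t d_t$, the amortized update time, excluding initialization, is*

$$O\Big(\bar d+K(1+\kappa)L(N)\Big(1+\frac{\Gamma W_\star}{\mu\varepsilon}\Big)\log^2N\Big).$$

The proof is in Appendix A.

## 4 CONCLUSION

The approximation guarantee of DynamicHC follows from two facts. One cluster of the current optimum gives a balanced cut of each base graph, and the nodes that charge a given edge have geometrically decreasing sizes. Together with a direct implementation, these facts prove the source paper's main theorem with the factor $\frac{85}{12}\Gamma$. We have not tried to optimize this constant. That paper's recourse bounds, lower bounds and finer weight-dependent time bound are separate results, which we have not revisited.

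## REFERENCES

Anonymous. Fully dynamic hierarchical clustering. Submission to *ICLR*, 2027.

Sepehr Assadi, Vaggos Chatziafratis, Jakub Łącki, Vahab Mirrokni, and Chen Wang. Hierarchical clustering in graph streams: single-pass algorithms and space lower bounds. arXiv:2206.07554, 2022.

Moses Charikar and Vaggos Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. In *Proceedings of the 28th Annual ACM-SIAM Symposium on Discrete Algorithms*, pp. 841–854, 2017.

Vincent Cohen-Addad, Varun Kanade, Frederik Mallmann-Trenn, and Claire Mathieu. Hierarchical clustering: objective functions and algorithms. *Journal of the ACM*, 66(4):26, 2019.

Richard Cole and Ramesh Hariharan. Dynamic LCA queries on trees. *SIAM Journal on Computing*, 34(4):894–923, 2005.

Sanjoy Dasgupta. A cost function for similarity-based hierarchical clustering. In *Proceedings of the 48th Annual ACM Symposium on Theory of Computing*, pp. 118–127, 2016. arXiv:1510.05043.

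Michael L. Fredman and Dan E. Willard. Surpassing the information theoretic bound with fusion trees. *Journal of Computer and System Sciences*, 47(3):424–436, 1993.

Dov Harel and Robert E. Tarjan. Fast algorithms for finding nearest common ancestors. *SIAM Journal on Computing*, 13(2):338–355, 1984.

Mark H. Overmars. *The Design of Dynamic Data Structures*. Lecture Notes in Computer Science 156, Springer, 1983.

Peiyuan Sun. Dasgupta's hierarchical clustering objective: geometry and the price of the cardinality constraint. arXiv:2609.07205, 2026.

Michał Szyfelbein and Dariusz Dereniowski. Graph partitioning with demands: generalized conductance and its applications. arXiv:2607.13218, 2026.

Ryuki Tsukuba and Kazutoshi Ando. Characterizing admissible objective functions for hierarchical clustering. arXiv:2604.23628, 2026.

## A PROOF OF THE AMORTIZED BOUND

*Proof of Theorem 3.8.* Put $M=\max\{16,\ \Gamma W_\star/(\mu\varepsilon)\}$. We claim that every node $x$ selected in Step 3 satisfies $b_x<Mq_x$. This is immediate if Condition 1 fails, so suppose that $q_x\le b_x/16$.

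The quantities $4|L_x|-|R_x|$ and $4|R_x|-|L_x|$ start at $b_x/4$ or more and lose at most $4$ per touch. They are therefore still nonnegative, which is Condition 2. So Condition 3 fails, and $c_x+\Gamma E_x>\Gamma\lambda_x$. The left side started at $\rho\lambda_x$, the weight of the base split, and gains at most $\Gamma W_\star$ per touch. By regularity,

$$\Gamma W_\star\,q_x>(\Gamma-\rho)\lambda_x=\varepsilon\rho\lambda_x\ge\varepsilon\mu b_x,$$

which proves the claim.

A selected node thus has $s_x\le b_x+q_x\le(M+1)q_x$. Each update touches at most $H_N$ nodes, and each node is selected at most once, since selection destroys it. Hence

$$\sum_j|S^{(j)}|\le(M+1)\,Q\,H_N.$$

On $s\ge2$ vertices, Build has $O(\log N)$ levels of recursion. The subproblems at one level are disjoint, with at most $s$ vertices and $\kappa s$ edges in total. We may therefore take $B_\kappa(s)=O(K(1+\kappa)L(N)\,s\log N)$. Substituting into (3), dropping the initialization term and dividing by $Q$ gives the stated bound. □
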